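# Scalable Exploration against Adaptive Queries: √d Perturbed Rankers Replace the Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Online rankers decide what to explore by estimating their own uncertainty. With $d$ parameters, the standard estimate needs a $d\times d$ covariance matrix. Jia and Wang (2022b) use an ensemble of perturbed rankers instead, but retrain it on the whole history with new noise in every round. They ask whether stochastic gradient descent (SGD) could replace the retraining. The obstacle is that SGD keeps its perturbations, and later queries can adapt to them.

We determine how many rankers this takes. An ensemble of $\tilde O(\sqrt d)$ rankers, perturbed once and trained by single-pass SGD, has pairwise regret $O(d^2\log(dT))$ over $T$ rounds for a fixed gap and list length. The queries may be chosen by an adversary who knows the true model and sees every list and click. The algorithm uses $\tilde O(d^{3/2})$ memory and time per document, and its number of exploratory rounds has the optimal exponent in $d$. Conversely, with at most $\sqrt d/\log^4T$ rankers, every constant step size and every rule that explores from the ensemble's deviations incurs $\Omega(\sqrt T)$ explorations or errors.

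**Keywords:** online learning to rank; ensemble size; adaptive queries; regret analysis

## 1 Introduction

In online learning to rank (OL2R), feedback comes only from documents that users examine. A ranker that wrongly places a good document low must promote it to discover the error, and each promotion lowers the quality of the list. Logarithmic regret therefore depends on recognizing which pairs of documents are still uncertain.

PairRank (Jia et al., 2021) and olRankNet (Jia and Wang, 2022a) recognize such pairs with a confidence ellipsoid. The ellipsoid remains valid when queries depend on earlier lists and clicks, as they do when users reformulate a search or providers edit their documents. Its cost is quadratic in the number of parameters. P²NeurRank (Jia and Wang, 2022b) avoids the matrix by comparing rankers trained on perturbed data. It stores all past feedback and redraws all perturbations in each round, and its authors leave incremental training as an open direction.

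Redrawing has a statistical purpose. If perturbations persist, every decision to explore reveals something about them. Later queries can then approach a direction in which all rankers agree by accident. The standard remedies, a union bound over directions and differential privacy, both call for about $d$ rankers here. Such an ensemble is as large as the matrix it was meant to replace.

We show that the right size is $\sqrt d$, up to logarithmic factors. With the gap, the parameter norm and the list length fixed, our results are as follows.

- **Sufficiency (Theorem 4).** With $O(\sqrt d\log^2(dT))$ rankers trained by SGD, the regret against fully adaptive queries is $O(d^2\log(dT))$. No history is stored, no diversity of the queries is assumed, and users examine only two positions. To our knowledge, this is the first $\mathrm{poly}(d,\log T)$ guarantee for adaptive queries with subquadratic memory.
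- **Necessity (Theorem 6).** With at most $\sqrt d/\ln^4T$ such rankers, explorations and errors together number $\Omega(\sqrt T)$. The rule that reads the ensemble's deviations may be arbitrary and may have unlimited memory.
- **Optimal exploration (Proposition 7).** Every learner, including one with a covariance matrix, incurs $\Omega(d^2)$ explorations or errors.

The main new tool is Lemma 2. It shows that the harm adaptivity does to a Gaussian ensemble is governed by the *operator norm* of the explored directions rather than by their number. About $d^2$ explorations occur in total, but SGD allows only about $d$ in any one direction, and $\sqrt d$ rankers withstand that many.

## 2 Related Work

**Online learning to rank and selective feedback.** The pairwise methods above use the confidence sets of Abbasi-Yadkori et al. (2011). Our guarantee has the form studied in "knows what it knows" learning (Li et al., 2008) and selective sampling (Dekel et al., 2012), whose linear algorithms also keep a covariance matrix. Cheaper bandit algorithms assume diverse i.i.d. contexts (Ding et al., 2021), need a small spectral tail (Kuzborskij et al., 2019), or have regret polynomial in $T$ (Foster and Rakhlin, 2020). Lattimore (2023) showed that adaptive covariates make regression harder by a factor of $d$. Proposition 7 is a counterpart of that phenomenon.

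**Exploration with persistent perturbations.** This idea underlies ensemble sampling (Lu and Van Roy, 2017), randomized priors (Osband et al., 2018) and random network distillation (Burda et al., 2019). Ash et al. (2022) analyze never-resampled bonuses for multi-armed bandits and conjecture an extension to linear bandits. Janz et al. (2024, 2026) analyze linear ensemble sampling with order $d\log T$ models. The latter paper also shows that $d/2$ models fail on the unit ball. Hwang and Oh (2026) obtain smaller ensembles by refreshing the perturbations when the Gram matrix changes. These analyses use exact least squares and bound reward regret by $\sqrt T$. We study a gap-dependent objective with finitely many candidates, so neither set of results implies the other.

**Sketches under adaptive inputs.** Differential privacy lets about $\sqrt n$ copies of a sketch survive $n$ adaptive updates (Hassidim et al., 2020). Our soft threshold resembles the sparse vector technique used there (see Dwork and Roth, 2014), but our analysis is closer to the van Trees inequality (Gill and Levit, 1995). Hardt and Woodruff (2013) attacked general linear sketches, and Ahmadian et al. (2025) gave attacks of quadratic length. Our lower bound must also handle a sketch that learns from the attack. It combines a fingerprinting identity (Steinke and Ullman, 2015) with a covariance update like that of natural evolution strategies (Glasmachers et al., 2010).

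## 3 Method

### 3.1 Problem Formulation

There are $T\ge2$ rounds. Each presents $V\ge2$ documents with feature vectors in $\mathbb R^d$, and the learner displays them in some order. We represent a pair of documents by the difference $x$ of their features and assume $\|x\|\le1$. Put $P=V(V-1)/2$ and $J=TP$.

Relevance is linear in the features, with an unknown parameter $\theta^*$ satisfying $\|\theta^*\|\le S$, where $S\ge1$. Any fixed feature map is allowed, including the tangent features of a network. The *gap* of a pair is $|\langle x,\theta^*\rangle|$.

The user compares only the first two displayed documents. If their difference is $x$, the feedback $y\in\{0,1\}$ has conditional mean $\sigma(\langle x,\theta^*\rangle)$, where $\sigma$ is the logistic function. Write $\kappa=1/\sigma'(S)\ge4$.

The learner declares some rounds *exploratory* and uses feedback only from those. The environment is *adaptive*. It knows $\theta^*$ and the algorithm, and it sees all earlier lists, feedback and exploration decisions. Only the learner's private random numbers are hidden.

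The regret $R_T$ is the expected number of displayed pairs in which a document is above a strictly more relevant one. For $\Delta\in(0,1]$, we also define the *cost*

$$C_T(\Delta)=\mathbb E\big[\#\{\text{exploratory rounds}\}+\#\{\text{misordered pairs of gap}\ge\Delta\text{ in other rounds}\}\big].$$

Let $H_\Delta$ be the expected number of presented pairs with gap in $(0,\Delta)$. The usual minimum-gap assumption makes $H_\Delta=0$.

### 3.2 Exploration in P²NeurRank

P²NeurRank trains $N$ rankers on independently perturbed copies of the history and treats a pair as uncertain when they disagree on its order. Its neural analysis also perturbs the regularizer. Because the noise is new in each round, it is independent of the current query, and Gaussian anti-concentration applies directly. A single-pass learner cannot redraw the noise in examples it has discarded, so it loses this independence.

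### 3.3 Scalable Exploration with Persistent Perturbations

Our algorithm, SpreadRank, perturbs only the initial weights. Its parameters are

$$\ell=\ln(dJ^5),\qquad \nu=\frac{10S}{\Delta},\qquad \eta=\frac{\Delta^2}{32\kappa^4S^2\nu^2d\,\ell},$$

$$k=\frac{\nu^2}{\eta},\qquad \bar n=2kd,\qquad N=\lceil40\,\ell^{3/2}\sqrt k\,\rceil .$$

**Algorithm 1 (SpreadRank).** Set $\theta^{(0)}=\psi=0$. For $i=1,\dots,N$, set $\theta^{(i)}=\nu g_i$ with independent $g_i\sim\mathcal N(0,I_d)$. In each round:

1. Go through the pairs in a fixed order. For a pair $x$, compute the spread
$$s(x)=\frac1N\sum_{i=1}^N\langle x,\theta^{(i)}-\theta^{(0)}\rangle^2$$
and flag the pair with probability $\sigma(\ell(s(x)-2))$. Stop at the first flag.
2. If no pair is flagged, sort the documents by $\theta^{(0)}$.
3. If $x$ is flagged, the round is exploratory. Put its two documents first, in random order, and observe $y$. With $a=\langle x,\psi\rangle$, form the target
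$$\tilde y=a+\frac{y-\sigma(a)}{\sigma'(a)}$$
and update
$$\theta^{(i)}\leftarrow\theta^{(i)}+\eta\big(\tilde y-\langle x,\theta^{(i)}\rangle\big)x\qquad(i=0,\dots,N),$$
$$\psi\leftarrow\mathrm{Proj}_{\|\cdot\|\le S}\Big(\psi+\frac{S}{\sqrt{\bar n}}\,(y-\sigma(a))\,x\Big).$$

The auxiliary ranker $\psi$ runs ordinary logistic SGD. It supplies the working response $\tilde y$ familiar from iteratively reweighted least squares. Since all other rankers regress on this one target, their differences evolve linearly.

The algorithm stores $N+2$ vectors, and a round takes $O(NV(d+V))$ arithmetic operations.

## 4 Regret Analysis

All proofs are in the appendix.

### 4.1 Upper Bound

Let $x_1,x_2,\dots$ be the explored pairs, and define

$$M_1=I,\qquad M_{s+1}=M_s(I-\eta x_sx_s^\top).$$

Let $G$ be the matrix with rows $g_i$. After $s-1$ updates, $\theta^{(i)}-\theta^{(0)}=\nu M_s^\top g_i$. The spread of a pair $x$ is therefore $\|Gv\|^2/N$ with $v=\nu M_sx$.

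We begin with two classical energy inequalities for least mean squares (Hassibi et al., 1996).

**Lemma 1 (Geometry of SGD).** *Let $0<\eta\le1$ and $\|x_s\|\le1$. For every $n$ and $c\in\mathbb R^d$,*

$$\text{(a)}\quad\sum_{s\le n}(M_sx_s)(M_sx_s)^\top\preceq I/\eta,$$

$$\text{(b)}\quad\|M_{n+1}^\top c-c\|^2+\eta\sum_{s\le n}\langle M_sx_s-x_s,c\rangle^2\le\eta\sum_{s\le n}\langle x_s,c\rangle^2 .$$

Part (a) limits the weight of the flagged vectors in each direction. The next lemma shows that this is enough to keep the spread reliable.

**Lemma 2 (Reliability under adaptivity).** *Let $J\ge2$, $\ell=\ln(dJ^5)$, $k\ge72\ell$ and $N\ge40\ell^{3/2}\sqrt k$. Let $G\in\mathbb R^{N\times d}$ have independent standard Gaussian entries. For $j=1,\dots,J$, an adversary chooses $v_j$ using $F_1,\dots,F_{j-1}$ and randomness independent of $G$. It then receives*

$$F_j\sim\mathrm{Bernoulli}(\pi_j),\qquad \pi_j=\sigma\big(\ell(\|Gv_j\|^2/N-2)\big).$$

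*Suppose that $\sum_jF_jv_jv_j^\top\preceq kI$ almost surely. Then, with probability at least $1-4/J$, every $j$ with $\|v_j\|^2>18$ has $F_j=1$.*

The hypothesis permits about $kd$ flags at unit vectors, so $N$ rankers withstand about $N^2d$ flags, up to logarithms. Counting flags in a privacy composition bound would allow about $N^2$.

It remains to control the click noise and the error of the working response.

**Lemma 3 (Deviation of the unperturbed ranker).** *With probability at least $1-2/J$, after each number $n\le\bar n$ of updates,*

$$\|\theta^{(0)}-\theta^*+M_{n+1}^\top\theta^*\|\le\Delta/2 .$$

**Theorem 4.** *Against any adaptive environment, with probability at least $1-8/J$, SpreadRank has at most $\bar n$ exploratory rounds and correctly orders every pair of gap at least $\Delta$ in all other rounds. Consequently*

$$C_T(\Delta)\le\bar n+8,\qquad R_T\le P\bar n+H_\Delta+8,$$

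*where*

$$\bar n=O\big(\kappa^4(S/\Delta)^6\,d^2\log(dTV)\big),\qquad N=O\big(\kappa^2(S/\Delta)^3\sqrt d\,\log^2(dTV)\big).$$

**Remark (wide feature maps).** Let $\mathcal X$ be the set of possible differences, and let $U$ be a fixed subspace of dimension $d'\ge1$. Suppose that, with probability $1-1/J$,

$$\frac1N\sum_i\sup_{x\in\mathcal X}\langle x,\Pi_{U^\perp}g_i\rangle^2\le\frac1{16\nu^2}.$$

Then the parameters and Theorem 4 can use $4d'$ in place of $d$ everywhere except inside $\ell$, with $9$ in place of $8$.

### 4.2 Lower Bound

The lower bounds use $V=2$, so each query is a single vector $x_t$.

**Definition 5.** An *$(N,\eta)$-ensemble learner* draws a matrix $G_1\in\mathbb R^{N\times d}$ from any distribution. After exploring $x_t$, it sets $G_{t+1}=G_t(I-\eta x_tx_t^\top)$, and otherwise it keeps $G_{t+1}=G_t$. Its decision to explore is any function of:

- its random seed, which includes $G_1$;
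- the deviation vectors $G_sx_s$ for $s\le t$;
- all previously explored pairs and their feedback.

When it does not explore, it may use these and all queries seen so far to order the pair.

The rows of $G_t$ are the deviations of SGD rankers that share their targets and differ in their initialization. SpreadRank is such a learner. So is any rule based on the variance, range or maximum of the deviations, with any schedule of thresholds.

**Theorem 6.** *There is a constant $d_0$ with the following property. Let $d\ge d_0$, $T\ge d^4$, $1\le N\le\sqrt d/\ln^4T$ and $\eta\in(0,1]$. For every $(N,\eta)$-ensemble learner, there is an adaptive environment with $\|\theta^*\|\le1$ in which*

$$C_T(1/20)\ge\sqrt T/1000 .$$

For example, fix $c>4$ and let $T=d^c$. The best cost of an ensemble learner falls from $\Omega(d^{c/2})$ to $O(d^2\log d)$ as $N$ crosses a polylogarithmic window around $\sqrt d$.

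**Proposition 7.** *There is a constant $c_0>0$ such that, for all large $d$ and $T\ge d^4$, every learner has $C_T(1/20)\ge c_0d^2$ in some adaptive environment with $V=2$ and $\|\theta^*\|\le1$.*

## 5 Conclusion

An ensemble can replace the covariance matrix without replay or resampling, even when queries adapt to its decisions. For SGD rankers with perturbed initializations, the required size is $\sqrt d$ up to logarithmic factors.

The results have limits. The algorithm takes $\Delta$ as an input, its constants are large, and we do not claim that the powers of $S/\Delta$ are optimal. The rankers are linear in a fixed representation. Theorem 6 does not cover learners that inject new noise during training, or whose exploration rule also reads the unperturbed score. Whether every algorithm with $\mathrm{poly}(d,\log T)$ regret against adaptive queries needs about $d^{3/2}$ memory remains open.

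## Appendix

Besides standard scalar inequalities, we use two published results.

**Matrix concentration (Tropp, 2011).** Let $X_i$ be adapted symmetric $d\times d$ matrices, and let $W_i$ be predictable matrices with $\ln\mathbb E[e^{X_i}\mid\text{past}]\preceq W_i$. Then

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_{i\le n}(X_i-W_i)\Big)\ge c\Big)\le de^{-c}.\tag{1}$$

**Gaussian transport (Talagrand, 1996).** For every distribution $\mu$ on $\mathbb R^d$, there is a coupling of $\zeta\sim\mu$ and $w\sim\mathcal N(0,I)$ with

$$\mathbb E\|\zeta-w\|^2\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,I)).\tag{2}$$

### A.1 Proof of Lemma 1

We have

$$M_sM_s^\top-M_{s+1}M_{s+1}^\top=(2\eta-\eta^2\|x_s\|^2)(M_sx_s)(M_sx_s)^\top .$$

The coefficient is at least $\eta$, so summing gives (a).

For (b), put $c_s=M_s^\top c$, $g=\langle x_s,c_s\rangle$ and $h=\langle x_s,c\rangle$. Since $c_{s+1}=c_s-\eta gx_s$,

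$$\|c_{s+1}-c\|^2-\|c_s-c\|^2\le-2\eta g(g-h)+\eta g^2=\eta h^2-\eta(g-h)^2 .$$

Summing gives (b). ∎

### A.2 Proof of Lemma 2

Call an index *long* if $\|v_j\|^2>18$, and *short* otherwise. A *miss* is a long index with $F_j=0$. Write $s_j=\|Gv_j\|^2/N$. Since $\ell\ge1$, we always have $(1-\pi_j)s_j\le3$. Fix $j$. We show that the first miss occurs at $j$ with probability at most $4/J^2$.

**Step 1: cancellation in every direction.** In this step, sums run over short $i<j$. Let $\tau=\sqrt{18\ell/k}\le1/2$, and use the filtration that includes $G$. The matrices

$$X_i=\tau(\pi_i-F_i)v_iv_i^\top/18$$

have conditional mean zero and norm at most one. From $e^X\preceq I+X+X^2$, we may take $W_i=\tau^2\pi_iv_iv_i^\top/18$ in (1). Hence, outside an event $\mathcal B$ of probability at most $de^{-\ell}=J^{-5}$,

$$\sum(\pi_i-F_i)v_iv_i^\top\preceq\tau\sum\pi_iv_iv_i^\top+\tau kI .$$

Together with $\sum F_iv_iv_i^\top\preceq kI$, this gives

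$$\sum\pi_iv_iv_i^\top\preceq3kI,\qquad\sum(\pi_i-F_i)v_iv_i^\top\preceq4\tau kI\preceq17\sqrt{k\ell}\,I.\tag{3}$$

**Step 2: curvature of the adversary's posterior.** Condition on the adversary's randomness and on $F_1,\dots,F_{j-1}$. This fixes $v_1,\dots,v_j$. It also determines the event $\mathcal A$ that $j$ is long and no miss has occurred earlier. Assume that $\mathcal A$ holds.

The conditional density of $G$ is $e^{W}$, where

$$W(G)=\text{const}-\tfrac12\|G\|_F^2+\sum_{i<j}\big(F_ia_i-\ln(1+e^{a_i})\big),\qquad a_i=\ell(s_i-2).$$

Let $u=v_j/\|v_j\|$ and $z=Gu\in\mathbb R^N$. All derivatives below are in $z$, with $G(I-uu^\top)$ held fixed, and $\Delta_z$ is the Laplacian. Direct calculation gives

$$\Delta_za_i=2\ell\langle v_i,u\rangle^2,\qquad\|\nabla a_i\|^2=\frac{4\ell^2}{N}s_i\langle v_i,u\rangle^2 .$$

Therefore

$$-\Delta_zW=N+\sum_{i<j}\langle v_i,u\rangle^2\Big[2\ell(\pi_i-F_i)+\frac{4\ell^2}N\pi_i(1-\pi_i)s_i\Big].$$

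Every long $i<j$ has $F_i=1$, so the long terms sum to at most $12\ell^2k/N$. Outside $\mathcal B$, (3) bounds the short terms by $34\ell^{3/2}\sqrt k+36\ell^2k/N$. By the choice of $N$, these bounds add up to at most $N$. On $\mathcal B$, the short terms are still at most $18J(2\ell+12\ell^2/N)\le NJ$. Thus

$$-\Delta_zW\le2N+NJ\,\mathbf 1_{\mathcal B}.\tag{4}$$

**Step 3: from curvature to anti-concentration.** Let $b=24\ln J/N\le1$ and $\chi=e^{-b\|z\|^2/2}$. The density $e^W$ has Gaussian tails and the derivatives of $W$ grow polynomially, so we may integrate by parts. Under the conditional law,

$$\mathbb E[\chi\|\nabla W\|^2]=\mathbb E[\Delta_z\chi-\chi\Delta_zW],$$

$$\mathbb E[\chi\langle z,\nabla W\rangle]=-\mathbb E[\chi(N-b\|z\|^2)].$$

Also $\Delta_z\chi=(b^2\|z\|^2-bN)\chi$. It follows that

$$0\le\mathbb E\big[\chi\|\nabla W+2z\|^2\big]=\mathbb E\Big[\chi\big((b+2)^2\|z\|^2-(b+4)N-\Delta_zW\big)\Big].$$

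Put $h=\|z\|^2/N$, so that $\chi=J^{-12h}$. Insert (4), divide by $(b+2)N$, and use $2\le b+2\le3$. Averaging over the conditioning on $\mathcal A$ yields

$$\mathbb E\big[\mathbf 1_{\mathcal A}\,J^{-12h}(1-3h)\big]\le\tfrac12J\,\mathbb P(\mathcal B)\le\tfrac12J^{-4}.$$

The function $J^{-12h}(1-3h)$ is at least $J^{-2}/2$ for $h\le1/6$, and at least $-J^{-4}$ for all $h\ge0$. Hence

$$\mathbb P(\mathcal A,\ h\le1/6)\le3J^{-2}.$$

If $h>1/6$ and $j$ is long, then $s_j=h\|v_j\|^2>3$. In that case $F_j=0$ has probability at most $e^{-\ell}\le J^{-2}$. The first miss therefore occurs at $j$ with probability at most $4J^{-2}$. Summing over $j$ proves the lemma. ∎

### A.3 Proof of Lemma 3

Consider the first $n\le\bar n$ updates. Write $f_s=\langle x_s,\theta^*\rangle$ and $a_s=\langle x_s,\psi_s\rangle$. Both lie in $[-S,S]$.

Decompose the target as $\tilde y_s=f_s+\xi_s+c_s$, where $\xi_s=(y_s-\sigma(f_s))/\sigma'(a_s)$. The $\xi_s$ are martingale differences with $|\xi_s|\le\kappa$. Taylor's theorem and $|\sigma''|\le1/10$ give $|c_s|\le\kappa(a_s-f_s)^2/20$.

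**The error of the working response.** Expanding $\|\psi_{s+1}-\theta^*\|^2$ and summing gives

$$\sum_{s\le n}(\sigma(a_s)-y_s)(a_s-f_s)\le S\sqrt{\bar n}.$$

By the maximal Azuma inequality, with probability at least $1-e^{-\ell}$, every partial sum of $(y_s-\sigma(f_s))(a_s-f_s)$ is at most $2S\sqrt{2\bar n\ell}$. Since $(\sigma(a)-\sigma(f))(a-f)\ge(a-f)^2/\kappa$, we obtain

$$\sum_{s\le n}(a_s-f_s)^2\le4\kappa S\sqrt{\bar n\ell},\qquad\sum_{s\le n}|c_s|\le\kappa^2S\sqrt{\bar n\ell}.$$

**The click noise.** Let $b_1=0$ and $b_{s+1}=(I-\eta x_sx_s^\top)b_s+\eta\xi_sx_s$. Then

$$\|b_{s+1}\|^2\le\|b_s\|^2+2\eta\xi_s\langle x_s,(I-\eta x_sx_s^\top)b_s\rangle+\eta^2\kappa^2 .$$

Put $r=4\eta\kappa\sqrt{\bar n\ell}$, and stop when $\|b_s\|$ first exceeds $r$. Until then, the middle terms are martingale differences bounded by $2\eta\kappa r$. With probability at least $1-e^{-\ell}$, their partial sums are at most $r^2/\sqrt2$. The last terms sum to at most $r^2/16$. On this event $\|b_s\|$ never exceeds $r$.

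**Combining the two.** The vector in the lemma starts at zero and follows the recursion for $b_s$ with $\xi_s+c_s$ in place of $\xi_s$. Each matrix $I-\eta x_sx_s^\top$ is a contraction. Since $\kappa S\ge4$, the norm of this vector is at most

$$r+\eta\sum_s|c_s|\le2\eta\kappa^2S\sqrt{\bar n\ell}=\Delta/2 .\qquad∎$$

### A.4 Proof of Theorem 4

Number the pair tests $j=1,\dots,J$, padding with zero vectors if necessary. Set $v_j=\nu Mx$, where $x$ is the tested pair and $M$ is the current matrix.

The displayed lists, $\theta^{(0)}$, $\psi$ and $M$ depend on $G$ only through the flags. The environment and the feedback therefore define an adversary of the kind in Lemma 2. Each flagged pair is used for an update, so Lemma 1(a) gives $\sum_jF_jv_jv_j^\top\preceq kI$. The parameters satisfy $k\ge72\ell$, so Lemma 2 applies.

Two further events each hold with probability at least $1-1/J$:

- No test with spread below $1$ is flagged. Each such flag has probability at most $e^{-\ell}$.
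- $\|G\|_F^2\le2Nd$. This fails with probability at most $e^{-Nd/8}$.

On these events, the number $n$ of exploratory rounds satisfies

$$n\le\sum_jF_j\frac{\|Gv_j\|^2}{N}\le\frac{k\|G\|_F^2}{N}\le\bar n.\tag{5}$$

In any other round, every pair was tested and none was flagged. Lemma 2 gives $\nu\|Mx\|\le\sqrt{18}$ for each pair. By Lemma 3,

$$|\langle x,\theta^{(0)}-\theta^*\rangle|\le S\|Mx\|+\frac\Delta2\le\Big(\frac{\sqrt{18}}{10}+\frac12\Big)\Delta<\Delta .$$

Every pair of gap at least $\Delta$ is thus ordered correctly. The total failure probability is at most $8/J$, and the realized cost and regret never exceed $J$. This proves the theorem.

For the remark, split each $g_i$ along $U$ and $U^\perp$. Apply Lemma 1(a) to the first part. For the second, Lemma 1(b) implies $\sum_s\langle M_sx_s,c\rangle^2\le4\sum_s\langle x_s,c\rangle^2$. On the event $\|G\Pi_U\|_F^2\le2Nd'$, inequality (5) becomes $n\le4kd'+n/2$. Hence $n\le2k\cdot4d'$, and the rest of the proof is unchanged. ∎

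### A.5 Proof of Theorem 6

Suppose that a learner has cost at most $R$ in every environment. Asymptotic notation refers to $d\to\infty$ and is uniform in the other parameters. Put

$$L=\lfloor\sqrt T/2\rfloor,\qquad\rho=1/T,\qquad\theta^*=\frac{\zeta}{2\sqrt d},\quad\zeta\sim\mathcal N(0,I).$$

Our environments run in *blocks*. A block repeats one query until it is explored or has been shown $L$ times. Let $Y$ indicate that it is explored. We use at most $2L$ blocks and fill the remaining rounds with $x=0$. In each block, $w$ and $w'$ denote new independent standard Gaussian vectors in $\mathbb R^d$.

A query or $\theta^*$ below can have norm above one only if some Gaussian vector has norm above $1.5\sqrt d$. Since $\ln^8T\le d$, this has probability at most $1/T$. We extend the learner to such queries by letting it decide from the deviations as usual and leave $G_t$ unchanged. Replacing all queries by zero from the first violation onward gives a legal environment. So the cost in each environment below is at most $R+1$.

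The first step shows that an adaptive environment can disguise $\theta^*$ as a random query. It holds for every learner.

**Lemma 8.** *Run blocks with queries $x_b$, chosen without direct access to $\theta^*$, such that $\mathbb E\sum_b\langle x_b,\theta^*\rangle^2=o(d)$. Let $\mathcal H$ consist of the queries, the exploration decisions, the feedback on explored rounds and the environment's coins. Let $A$, $A'$ and an orthogonal projection $\Pi$ of rank at least $d/2$ be functions of $\mathcal H$, with*

$$\|A\|\le2,\qquad\|A'\|\le2\rho,\qquad\mathbb E\|A-\Pi\|_F^2=o(d).$$

*If the next block uses $x=(Aw+A'w')/(4\sqrt d)$, then*

$$\mathbb P(Y=0)\le\frac{2(R+1)}L+o(1).$$

*Proof.* Compare the feedback with fair coins. Each block gives at most one observation, and $\mathrm{KL}(\mathrm{Ber}(\sigma(f))\|\mathrm{Ber}(1/2))\le f^2/8$. By the chain rule, the mutual information between $\zeta$ and $\mathcal H$ is $o(d)$.

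Apply (2) to the law of $\zeta$ given $\mathcal H$. An environment that knows both can then sample a vector $w_0$ that is standard Gaussian given $\mathcal H$ and satisfies $\mathbb E\|w_0-\zeta\|^2=o(d)$. The likelihood of $\mathcal H$ factors into a function of $\zeta$ and a function of the learner's seed. So $\zeta$ and the seed are independent given $\mathcal H$, and $w_0$ is independent of $\mathcal H$ and the seed jointly.

Let this environment play the block with $w=\varepsilon w_0$, where $\varepsilon$ is a uniform sign. Until the learner explores, its view has the same law as with a new $w$, and is independent of $\varepsilon$. Thus $q=\mathbb P(Y=0)$ is unchanged. The expected number of rounds in which $Y=0$ and the learner predicts the sign $-\varepsilon$ is $qL/2$.

By the hypotheses and the Cauchy–Schwarz inequality,

$$\varepsilon\langle x,\theta^*\rangle=\frac{\|\Pi w_0\|^2}{8d}+o(1)\quad\text{in probability}.$$

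This is at least $1/20$ with probability $1-o(1)$. Therefore $R+1\ge L(q/2-o(1))$. ∎

Now assume $R=\sqrt T/1000$. The bound of Lemma 8 is then below $1/100$.

Write $G_t=GM$, where $G=G_1$ and $M$ is the product of the updates so far. The environment knows $M$. We may assume that $G$ has orthonormal rows, because replacing its rows by an orthonormal system whose span contains them gives the rule at least as much information. Given the past and the seed, $Y$ is a function of $GMx$.

#### Case 1: $\eta\le\ln^2T/d$

Here the ensemble changes slowly, and the environment learns to hide queries from it. Put

$$n=d^2/\ln^3T,\qquad\beta=6N\ln^2T/n .$$

The environment keeps a matrix $B$, initially $I$, and runs $L$ blocks with queries

$$x=\frac{M^{-1}(\lambda Bw+\rho w')}{4\sqrt d}.$$

Each block is independently a *test* with probability $n/L$, and is *idle* otherwise.

- An idle block uses $\lambda=\rho$.
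- A test draws $\ln\lambda$ uniformly from $[\ln\rho,0]$. Afterwards, $B$ is replaced by $B(I-\beta YD)$, where $D=ww^\top-I$, and its singular values are clipped at one.

The environment halts, and plays $x=0$ from then on, if $\|M-I\|>(\ln T)^{-1/4}$.

**Halting is unlikely.** The conditional second moments of the block queries sum to at most $\frac{n+1}{d}I$. In particular, $\mathbb E\sum_b\langle x_b,\theta^*\rangle^2=o(d)$.

Apply (1) with $X_b=x_bx_b^\top\mathbf 1\{\|x_b\|\le1\}$ and $W_b=(e-1)\mathbb E[X_b\mid\text{past}]$. With probability at least $1-1/T$, we get $\|\sum_bX_b\|=O(n/d+\ln T)$. Lemma 1(b) then gives $\|M-I\|^2=O(1/\ln T)$ throughout. Halting thus has probability $o(1)$.

**The mean update.** Condition on the past and the seed at a block before halting. Put $H=GB$. Then $Y=f(\lambda Hw+\rho Gw')$ for some function $f$ with values in $\{0,1\}$. Define

$$F(\lambda)=\mathbb E[Y\mid\lambda],\qquad Z_\lambda=\mathbb E[YD\mid\lambda],\qquad\bar f(a)=\mathbb Ef(a+\rho Gw').$$

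Since $Gw'\sim\mathcal N(0,I_N)$, the function $\bar f$ is smooth and $\|\nabla^2\bar f\|\le2/\rho^2$. Gaussian integration by parts gives

$$Z_\lambda=\lambda^2H^\top\,\mathbb E[\nabla^2\bar f(\lambda Hw)]\,H,\qquad\operatorname{tr}Z_\lambda=\lambda F'(\lambda).\tag{6}$$

In particular, $Z_\lambda$ has rank at most $N$. Its definition gives $\|Z_\lambda\|\le2$.

**The matrix $B$ stays close to $I$.** Clipping is the Frobenius projection onto a convex set that contains $I$. Also $\mathbb ED^2=(d+1)I$. A test therefore increases $\|B-I\|_F^2$ by at most $8\beta N+\beta^2d(d+1)$ in expectation. At every block,

$$\mathbb E\|B-I\|_F^2\le n\big(8\beta N+\beta^2d(d+1)\big)=O(N^2\ln^7T)=o(d).$$

Lemma 8 now applies at each block with $A=M^{-1}B$, $A'=\rho M^{-1}$ and $\Pi=I$. After halting, take $A=I$ and $A'=0$. If $\mathbf 1_b$ indicates that the environment has not halted before block $b$, then

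$$\mathbb E[\mathbf 1_bF_b(1)]\ge0.99-o(1).$$

Counting the explorations in idle blocks gives

$$(1-n/L)\sum_b\mathbb E[\mathbf 1_bF_b(\rho)]\le R+1.$$

Since $n=o(L)$, for large $d$ these bounds imply

$$\frac1L\sum_b\mathbb E\big[\mathbf 1_b\,(F_b(1)-F_b(\rho))\big]\ge\frac12.\tag{7}$$

**The potential falls too far.** Define

$$C=HH^\top+T^{-4}I,\qquad\Phi=\ln\det C,\qquad Q=H^\top C^{-1}H .$$

The potential $\Phi$ can fall by at most $5N\ln T$ in total. Clipping does not increase $BB^\top$ in the semidefinite order, so it does not increase $\Phi$. By concavity of $\ln\det$, a test changes $\Phi$ by at most

$$-2\beta Y\operatorname{tr}(QD)+\beta^2\operatorname{tr}(QD^2).$$

We have $\operatorname{tr}Q\le N$ and $0\preceq H(I-Q)H^\top\preceq T^{-4}I$. By (6),

$$|\operatorname{tr}(QZ_\lambda)-\lambda F'(\lambda)|\le2N/T^2 .$$

The average of $\lambda F'(\lambda)$ over the choice of $\lambda$ is $(F(1)-F(\rho))/\ln T$. Summing over blocks and using (7), the expected total fall of $\Phi$ is at least

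$$n\beta\Big(\frac1{\ln T}-\frac{4N}{T^2}-\beta N(d+1)\Big)=(6-o(1))N\ln T .$$

The last step uses $\beta Nd\ln T=6N^2\ln^6T/d=o(1)$. This exceeds $5N\ln T$, a contradiction.

#### Case 2: $\eta>\ln^2T/d$

Here the ensemble collapses before the learner has enough feedback. Let $\Pi$ project onto a uniformly random subspace of dimension $\lceil d/2\rceil$.

Each entry of $G(I-\Pi)G^\top$ has variance $O(1/d)$, and $N^2=o(d)$. With probability $1-o(1)$, this matrix is therefore within $o(1)$ of $I/2$. In particular, all $N$ singular values of $G(I-\Pi)$ exceed $0.6$.

**First stage.** Run $n'=\lfloor d^2/\sqrt{\ln T}\rfloor$ blocks with $x=\Pi w/(4\sqrt d)$. Lemma 8 applies with $A=\Pi$ and $A'=0$, so each block is explored with probability at least $0.99$.

These updates leave $G_t(I-\Pi)$ unchanged. With $K=G_t\Pi$, each one decreases $\|K\|_F^2$ by at least $\eta\|Kx\|^2$. The nonincreasing potential $\ln(\|K\|_F^2+T^{-6})$ can fall by at most $7\ln T$ in total. It falls by at least $\eta/(64d)$ in any block in which an update occurs and

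$$\|K\|_F>T^{-3},\qquad\|Kw\|^2\ge\|K\|_F^2/2 .$$

By the Paley–Zygmund inequality, the last condition has conditional probability at least $1/12$.

Suppose that $\|K\|_F>T^{-3}$ at the end of the stage with probability at least $1/4$. By monotonicity, the same holds at each block. Each block then produces such a fall with probability at least $1/48-1/100-o(1)\ge1/100$. The expected total fall is at least

$$\frac{n'\eta}{6400\,d}=\Omega(\ln^{3/2}T),$$

which is impossible for large $d$. Thus the stage ends with $\|K\|_F\le T^{-3}$ with probability at least $3/4$.

**Second stage.** Run $L$ blocks with $x=\rho(I-\Pi)w'/(4\sqrt d)$. They leave $K$ unchanged. With probability $1-o(1)$, all these queries have norm at most $\rho$, and the singular values of $G_t(I-\Pi)$ stay above $1/2$.

One of these blocks is explored with probability at most $(R+1)/L\le1/100$. Replace its query by

$$x=\frac{\Pi w+\rho(I-\Pi)w'}{4\sqrt d}.$$

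Up to a common scale, this shifts the Gaussian deviation vector $\rho G_t(I-\Pi)w'$ by the independent vector $Kw$. When $\|K\|_F\le T^{-3}$ and the singular value bound holds, the two laws are within $O(T^{-2})$ in total variation.

The new block is therefore explored with probability at most $1/100+1/4+o(1)$. Lemma 8, with $A=\Pi$ and $A'=\rho(I-\Pi)$, says that this probability is at least $0.99$. This contradiction completes the proof. ∎

### A.6 Proof of Proposition 7

It suffices to consider the first $d^4$ rounds, so let $T=d^4$. Suppose that the worst-case cost is $R=o(d^2)$ along a sequence of dimensions. Then $R=o(L)$.

Run $\lceil2R\rceil+4$ blocks with $x=w/(4\sqrt d)$. Lemma 8 did not use Definition 5, and it applies to each block with $A=\Pi=I$ and $A'=0$. Each block is thus explored with probability $1-o(1)$. The cost is at least $(1-o(1))(2R+4)>R+1$, a contradiction. ∎
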